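\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\def\ep{\varepsilon}
\def\R{\mathbb{R}}
\def\TV{d_{\mathrm{TV}}}
\def\sumn{\sum_{i=1}^n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sign changes without symmetry:\\ bootstrapping re-weighted sums in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common mean $\mu$. We construct a random weight $A$, as close to $1$ in mean square as desired, such that $E\sin(tA)$ is linear near $t=0$. The observations are multiplied by independent copies of $A$, except for a small fraction that receive normal weights, and are then bootstrapped by random sign changes. Under the joint law of data and weights, we bound the \emph{total variation} distance from exchangeability of the re-weighted sum and $B$ replicates, all centered at $\mu$. Neither symmetry nor smoothness of the data is assumed. For i.i.d.\ data with covariance $\Sigma$ and $|\Sigma^{-1/2}(X-\mu)|^2\le Kd$, and with $K$, $B$ and the scheme fixed, the distance is at most $Cn\,e^{-cn/d}$. For such data, confidence regions obtained by ranking an arbitrary statistic of the sums therefore have exponentially small coverage error in fixed dimension, and remain valid for $d\le c'n/\log n$. For total variation this order is sharp: if $d\ge(1+\eta)n/\log n$, every scheme of data-independent weights with total weight $n+o_P(n)$ for the sum and $o_P(n)$ for a replicate fails. For maxima of bounded coordinates with variances bounded below, the coverage error is $O((\log d)^{3/2}n^{-1/2}\log n)$ under arbitrary correlations. When $d=1$ and all moments are finite, the scheme can be tuned to give confidence bounds that are asymptotically those of Student, with coverage error smaller than every power of $1/n$.
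\end{abstract}

\noindent
Keywords: Exchangeability, Randomized Pivots, Stochastically Weighted Partial Sums, Weighted Bootstrap.

\section{Introduction to the re-weighting approach}

This paper asks how accurate a weighted bootstrap can be made, and in how many dimensions, by the choice of its weights alone.

Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN} view the bootstrapped Student statistic as a randomly weighted sum in which the observations remain the main source of randomness. They allow non-exchangeable weights, and look for weights under which the bootstrap reproduces the behavior of the original statistic. Their conclusions are central limit theorems and the first order validity of $t$-intervals.

Attempts to go much beyond first order meet a well-known obstacle. Let $w_i$ be i.i.d.\ centered multipliers. For $w_i(X_i-\mu)$ to have the moments of $X_i-\mu$ whatever the law of the data, one needs $Ew^j=1$ for $j\ge2$. This can be arranged for $j=2,3$ (cf.\ Mammen \cite{Mammen}), but then $Ew^4-2=E(w^2-w-1)^2\ge0$. Symmetric data are the classical exception. For them, random sign changes give replicates that are exactly exchangeable with the statistic, and hence exact confidence regions (cf.\ Fisher \cite{Fisher}, Hartigan \cite{Hartigan}, and, in high dimensions, \cite{ABR,Zinovev}).

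We show that a slight re-weighting of the \emph{original} sum makes asymmetric data behave almost exactly like symmetric data. The weight that does this is the following.

\begin{lemma}\label{weight}
For every $\tau\in(0,1/2]$ there is a random variable $A$, taking odd integer values and having all moments finite, such that
\begin{equation}\label{A}
E\sin(tA)=t\,EA\quad\hbox{for }|t|\le\tau,\qquad E(A-1)^2\le C\tau,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

The law of $A$ is given in (\ref{law}). All its odd moments vanish except the first. If $X$ is bounded and independent of $A$, then for small $t$
$$E\sin\big(tA(X-\theta)\big)=t\,(EA)(EX-\theta).$$
Thus $A(X-\theta)$ retains the information about the mean, while at $\theta=EX$ its characteristic function agrees near the origin with that of a symmetric law.

For use throughout, let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common mean $\mu$. Choose integers $B\ge1$ and $2\le m<n$, and put $N=n-m$. Let $A_i$ be copies of $A$, let $\ep_{b,i}$, $b\ge1$, be fair signs, and let $g_{b,i}$, $b\ge0$, be standard normal. All of these are independent of each other and of the data. Put $\ep_{0,i}=1$ and $\bar g_b=\sum_{i>N}g_{b,i}/m$, and define, for $b\ge0$,
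\begin{equation}\label{scheme}
W_{b,i}=\begin{cases}\ep_{b,i}A_i,& i\le N,\\ g_{b,i}-\bar g_b,& N<i\le n,\end{cases}
\qquad Y_b(\theta)=\sumn W_{b,i}(X_i-\theta).
\end{equation}
We call $Y_0(\theta)$ the \emph{re-weighted sum} and $Y_1(\theta),Y_2(\theta),\ldots$ its \emph{replicates}. The last $m$ observations, the \emph{pilot sample}, serve for smoothing. Given their values, they add to the $Y_b(\theta)$ independent $N(0,G)$ vectors, where
$$G=\sum_{i>N}(X_i-\bar X')(X_i-\bar X')^{\top},\qquad \bar X'=\frac1m\sum_{i>N}X_i.$$

\begin{remark}
The scheme is a small perturbation of ordinary sign changes. Indeed, by (\ref{A}),
\begin{equation}\label{close}
\frac1n\sumn E(W_{b,i}-\ep_{b,i})^2\le C\tau+\frac{2m}{n},\qquad b\ge0.
\end{equation}
For i.i.d.\ data with covariance $\Sigma$, it follows that for every $u\in\R^d$
$$E\Big\langle u,\,Y_0(\mu)-\sumn(X_i-\mu)\Big\rangle^2\le\Big(C\tau+\frac{2m}n\Big)\,n\,u^\top\Sigma u .$$
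The relative cost in variance is thus as small as we please, in every direction and every dimension.
\end{remark}

\begin{remark}
No weight with $EA\ne0$ and a finite exponential moment satisfies the identity in (\ref{A}), for $E\sin(tA)$ would be analytic on $\R$, hence linear and bounded. In particular, multinomial and gamma weights, shifted or not, are excluded.
\end{remark}

Re-weighting the pivot itself in order to gain accuracy was proposed by Cs\"org\H{o} and Nasari \cite{CN}. The closest predecessor of Lemma \ref{weight} is Nasari \cite{Nasari}, where weights are shifted so as to make the skewness of the pivot small. Our law is a smoothed version of the coefficients in M.~Riesz's interpolation formula \cite{Riesz}. These form a law on $1,-3,5,\ldots$ whose sine transform is a triangular wave, but which has no mean.

In Section \ref{sec2} we bound the total variation distance from exchangeability of the re-weighted sum and its replicates (Theorem \ref{main}). For standardized observations of length $O(\sqrt d)$ the bound is useful up to $d$ of order $n/\log n$, and Theorem \ref{lower} shows that data-independent weights cannot go further. Section \ref{sec3} treats maxima, for which $d$ may far exceed $n$. Section \ref{sec4} returns to $t$-intervals. The proofs are collected in Section \ref{sec5}.

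The accuracy statements concern the re-weighted sum, which is a randomized statistic, and they average over both data and weights. They are not asserted for the unweighted sum, or conditionally on the weights or on the whole sample.

\medskip\noindent
\textbf{Notations}. We write $Y_b=Y_b(\mu)$, and $w_b=\sumn W_{b,i}$ for the total weights. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$, and $\|x\|_G=(x^\top G^{-1}x)^{1/2}$. The order of symmetric matrices is $\succeq$, and $\TV(U,V)=\sup_H|P(U\in H)-P(V\in H)|$. For i.i.d.\ data, $X$ is a generic observation. The sample mean is $\bar X_n$ and, when $d=1$, $S_n^2=\sumn(X_i-\bar X_n)^2/n$. DAN stands for the domain of attraction of the normal law. Positive constants $c,C$ may change from line to line.

\section{Exchangeability via re-weighting the sample}\label{sec2}

Let $\mathcal X'=(X_{N+1},\ldots,X_n)$. Given $\mathcal X'$, the replicates $Y_1,Y_2,\ldots$ are exchangeable. The quantity
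$$\Delta_n=\TV\big((\mathcal X',Y_0,Y_1,\ldots,Y_B),\ (\mathcal X',Y_{B+1},Y_1,\ldots,Y_B)\big)$$
measures how well the re-weighted sum can be told from one more replicate.

It controls all rank-based confidence regions at once. Let $\varphi:\R^d\to\R$ be any Borel function, possibly chosen with the help of the pilot sample. For $1\le k\le B$ put
\begin{equation}\label{region}
\mathcal C_k=\big\{\theta:\ \varphi(Y_0(\theta))\hbox{ is among the $k$ smallest of }\varphi(Y_0(\theta)),\ldots,\varphi(Y_B(\theta))\big\},
\end{equation}
with ties broken by an independent uniformly random ordering of $0,\ldots,B$. Ranks of exchangeable variables are uniformly distributed, so
\begin{equation}\label{cover}
\Big|P(\mu\in\mathcal C_k)-\frac{k}{B+1}\Big|\le\Delta_n .
\end{equation}

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common mean $\mu$, and put $\psi(s)=s\exp\{-\tau^2/(8s^2)\}$, $\psi(0)=0$. Then, for the scheme (\ref{scheme}),
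\begin{equation}\label{bound}
\Delta_n\le E\min\Big\{1,\ C\sum_{i=1}^N E\Big[\psi\big(\sqrt{B+1}\,\|X_i-\mu\|_G\big)\,\Big|\,G\Big]\Big\},
\end{equation}
where the minimum is read as $1$ if $G$ is singular. The constant $C$ is absolute.
\end{theorem}

The data enter (\ref{bound}) only through the leverages $\|X_i-\mu\|_G^2$, which are typically of order $d/m$. Their smallness is a negligibility condition of the kind used in \cite{CMN}. In a Berry--Esseen bound a power of the leverage would appear. Here each term is exponentially small in its reciprocal.

\begin{corollary}\label{rates}
Let the data be i.i.d. Fix $B$, $\tau$ and $\delta\in(0,1)$, and take $m=\lceil\delta n\rceil$. In (a)--(c) assume that $X$ has a nonsingular covariance $\Sigma$, and put $Z=\Sigma^{-1/2}(X-\mu)$.
\begin{itemize}
\item[(a)] If $|Z|^2\le Kd$ a.s., then $\Delta_n\le Cn\exp(-cn/d)$.
\item[(b)] If $Ee^{\langle u,Z\rangle}\le e^{K|u|^2/2}$ for all $u$, then $\Delta_n\le Cn\exp(-c\min\{n/d,\sqrt n\})$.
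\item[(c)] If $q>2$ and $E|\langle u,Z\rangle|^q\le K$ for all unit vectors $u$, then $\Delta_n\le Cn\,(d/n)^{q/2}$.
\item[(d)] If $d=1$ and $X\in DAN$, possibly with infinite variance, then $\Delta_n\to0$.
\end{itemize}
The constants depend only on $B,\tau,\delta,K$ and $q$. In particular, in (a) and (b) there is a $c'>0$ such that $\Delta_n\le C/n$ whenever $d\le c'n/\log n$.
\end{corollary}

The same weights serve in all four cases, and $\Sigma$, $K$ and $q$ need not be known. Lattice distributions are allowed. The proof gives $c$ of order $\tau^2\delta/(KB)$ in (a), so we make no claim about small samples.

\begin{remark}
The regions are of the expected size. Let $\varphi$ be a norm, and suppose that $w_0>0$ and $\rho:=\max_{1\le b\le B}|w_b|/w_0<1$. For a fixed scheme this has probability tending to one, and $\rho=O_P(n^{-1/2})$. Put $\hat\mu=\sumn W_{0,i}X_i/w_0$, and let $r$ be the $k$th smallest of $\varphi(Y_b(\hat\mu))/w_0$, $1\le b\le B$. Since $Y_b(\theta)=Y_b(\hat\mu)+w_b(\hat\mu-\theta)$ and $Y_0(\hat\mu)=0$, the triangle inequality gives
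$$\{\theta:\varphi(\theta-\hat\mu)<r/(1+\rho)\}\subset\mathcal C_k\subset\{\theta:\varphi(\theta-\hat\mu)\le r/(1-\rho)\}.$$
\end{remark}

\begin{remark}\label{centered}
One may prefer replicates that do not involve $\mu$, as in \cite{CMN}. If $Y_1,\ldots,Y_B$ are replaced by $Y_1(\bar X_n),\ldots,Y_B(\bar X_n)$ in the first vector in $\Delta_n$, then the bounds in (a)--(c) hold with $C\sqrt{d/n}$ added. The range of dimensions is unchanged.
\end{remark}

We now show that the order $n/\log n$ cannot be improved by another choice of weights. In a bootstrap for the mean, the total weight of the statistic is $n+o_P(n)$, after rescaling, and that of a replicate is $o_P(n)$. Hence $\TV(w_0,w_1)\to1$. This holds for Efron's scheme and the Bayesian bootstrap, where $w_0=n$ and $w_1=0$, for the wild bootstrap, and for (\ref{scheme}).

\begin{theorem}\label{lower}
For each $d\ge3$ there is a distribution on $\R^d$ which satisfies the assumption of Corollary \ref{rates}(a) with $K=12$ and has the following property. Let $W_{b,i}$, $b=0,1$, $1\le i\le n$, be arbitrary real random weights, independent of an i.i.d.\ sample from this distribution. Put $Y_b=\sumn W_{b,i}(X_i-\mu)$ and $w_b=\sumn W_{b,i}$.
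\begin{itemize}
\item[(a)] If $\eta>0$ is fixed and $d\ge(1+\eta)n/\log n$, then, as $n\to\infty$, uniformly in the weights,
$$\TV(Y_0,Y_1)\ge\TV(w_0,w_1)-o(1).$$
\item[(b)] If all the weights are a.s.\ nonzero, then $\TV(Y_0,Y_1)\ge e^{-4n/d}\,\TV(w_0,w_1)$ for all $n$.
\end{itemize}
\end{theorem}

Part (b) applies to (\ref{scheme}), where $\Delta_n\ge\TV(Y_0,Y_1)$. Thus, for $d\ge3$, the exponent $n/d$ in Corollary \ref{rates}(a) is also of the right order.

We close this section with a comparison to earlier work. In fixed dimension, a prescribed polynomial order of accuracy can be reached by iterating the bootstrap (Hall \cite{Hall}, Beran \cite{Beran}) or by Edgeworth corrections (Hall and Jing \cite{HallJing}). The procedure then changes with the order, and smoothness of the distribution is assumed. Romano and Wolf \cite{RW} and Ramdas and Martinez-Taboada \cite{RM} construct efficient intervals whose coverage is \emph{at least} nominal, using known bounds on the support or the moments. The bound (\ref{cover}) is two-sided.

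In growing dimension, Zhilova \cite{Zhilova} and Cattaneo, Masini and Underwood \cite{CMU} exploit matching moments of higher order, but their multipliers match at most three. For Euclidean balls, Fang and Koike \cite{FK} reach $d=o(n)$ with polynomial error. Inference from approximate invariance, and from a fixed number of replicates, is studied in \cite{CRS} and \cite{LamLiu}. We know of no earlier scheme that is exponentially accurate for asymmetric data, or that is valid for all statistics $\varphi$ in nearly linear dimension. Estimating the law of the sum in total variation cannot give the latter, since even for normal data this requires $d=o(\sqrt n)$ (cf.\ \cite{DMR}).

\section{Bootstrapping maxima via re-weighting the sample}\label{sec3}

For a particular statistic, the restriction in Theorem \ref{lower} need not apply. We consider the maximum norm, and smooth it in the usual way (cf.\ \cite{CCK}). For $\kappa>0$ let
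$$\ell_\kappa(y)=\kappa\log\sum_{j=1}^d\big(e^{y_j/\kappa}+e^{-y_j/\kappa}\big),\qquad\hbox{so that}\quad 0\le\ell_\kappa(y)-\|y\|_\infty\le\kappa\log(2d).$$
Put $L_b=\ell_\kappa(Y_b)+\kappa\gamma_b$, where the $\gamma_b$ are standard Gumbel variables, independent of each other and of everything else.

\begin{theorem}\label{max}
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common mean $\mu$, and put $\psi_1(s)=s\exp\{-\tau/(2s)\}$, $\psi_1(0)=0$. Then, with an absolute constant $C$,
$$\TV\big((L_0,L_1,\ldots,L_B),(L_{B+1},L_1,\ldots,L_B)\big)\le C\sum_{i=1}^NE\,\psi_1\Big(\frac{\sqrt{B+1}\,\|X_i-\mu\|_\infty}{\kappa}\Big).$$
In particular, if $\|X_i-\mu\|_\infty\le K$ a.s., $r>0$ and $\kappa=2(r+1)K\tau^{-1}\sqrt{B+1}\,\log n$, then the distance is at most $Cn^{-r}$, whatever the value of $d$.
\end{theorem}

The smoothing can be removed at a polynomial cost.

\begin{corollary}\label{rect}
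Let the data be i.i.d., with $d\ge2$, $\|X-\mu\|_\infty\le K$ a.s., and all coordinate variances at least $1$. Fix $B,\tau,\delta$, and take $m=\lceil\delta n\rceil$ and $\varphi=\|\cdot\|_\infty$. Then
$$\Big|P(\mu\in\mathcal C_k)-\frac k{B+1}\Big|\le C\,\frac{(\log d)^{3/2}\log n}{\sqrt n},$$
where $C$ depends only on $B,\tau,\delta$ and $K$.
\end{corollary}

No condition is placed on the correlations. For the unweighted maximum, Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} obtain the rate $(\log^5(dn)/n)^{1/4}$ under arbitrary correlations. The nearly $n^{-1/2}$ rate of \cite{CCKo} and the second order results of Koike \cite{Koike} assume a nonsingular covariance matrix. Corollary \ref{rect} removes that assumption at the nearly $n^{-1/2}$ rate, for the re-weighted sum.

\section{Validity of the re-weighted $t$-intervals}\label{sec4}

Let $d=1$. Then $Y_0(\theta)/(S_n\sqrt n)$ is a re-weighted Student statistic, and the $Y_b(\theta)/(S_n\sqrt n)$ are its bootstrapped versions. The common denominator does not affect ranks. Take $\varphi(y)=-y$ in (\ref{region}). On the event $\Omega_n=\{w_b<w_0,\ 1\le b\le B\}$, define the weighted means
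$$\theta_b=\frac{\sumn(W_{0,i}-W_{b,i})X_i}{w_0-w_b},\qquad 1\le b\le B,$$
with order statistics $\theta_{(1)}\le\cdots\le\theta_{(B)}$. Since $Y_0(\theta)-Y_b(\theta)=(w_0-w_b)(\theta_b-\theta)$, on $\Omega_n$ the set $\mathcal C_k$ is a half-line with upper endpoint $\theta_{(k)}$. The $\theta_b$ therefore play the role of Hartigan's typical values \cite{Hartigan}, without his assumption of symmetry. By letting the scheme vary with $n$, we can remove the loss of efficiency and keep accuracy of every order.

\begin{theorem}\label{student}
Let $X,X_1,X_2,\ldots$ be nondegenerate i.i.d.\ real random variables.
\begin{itemize}
\item[(a)] Suppose that $X\in DAN$ and that, as $n\to\infty$, we have $\tau\to0$, $m=o(n)$, $B\to\infty$, $B=o(n)$ and $k/B\to\alpha\in(0,1)$. Then $P(\Omega_n)\to1$ and
$$\frac{\theta_{(k)}-\bar X_n}{S_n/\sqrt n}\longrightarrow z_\alpha\quad\hbox{in probability},$$
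where $z_\alpha$ is the standard normal $\alpha$-quantile.
\item[(b)] Take $\tau\asymp n^{-1/5}$, $m\asymp n^{4/5}$ and $B\asymp n^{1/5}$. If $X$ has all moments finite, then, uniformly in $k$,
$$P(\mu\in\mathcal C_k)=\frac k{B+1}+O(n^{-r})\quad\hbox{for every }r>0 .$$
If $X$ is bounded, the error is $O(\exp(-cn^{1/5}))$. The constants depend on the law of $X$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{sec5}

\subsection*{Proof of Lemma \ref{weight}}

Fix once and for all an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$u(t)=(t-\sin t)\chi(t/\tau),\qquad p(t)=\sin t+\sum_{l\in\mathbb Z}(-1)^lu(t-l\pi).$$
The support of $u$ lies in $[-2\tau,2\tau]\subset(-\pi/2,\pi/2)$. Hence $p(t)=t$ for $|t|\le\tau$, and $p(\pi/2)=1$. Moreover, $p$ is odd and $C^\infty$, and $p(t+\pi)=-p(t)$. Therefore
$$p(t)=\sum_{j=1,3,5,\ldots}\beta_j\sin(jt),\qquad \beta_j=I(j=1)+c_j,\qquad c_j=\frac2\pi\int u(t)\sin(jt)\,dt,$$
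and $\beta_j$ decays faster than every power of $j$. Let $\beta=\sum_j|\beta_j|$, so that $\beta\ge p(\pi/2)=1$, and define
\begin{equation}\label{law}
P\big(A=j\,\mathrm{sign}(\beta_j)\big)=|\beta_j|/\beta\qquad\hbox{for odd $j\ge1$ with $\beta_j\ne0$.}
\end{equation}
Then $A$ has all moments, and $E\sin(tA)=p(t)/\beta$. Differentiating at zero gives $EA=1/\beta$, and the identity in (\ref{A}) follows.

Leibniz's rule gives $|u|\le C\tau^3$ and $|u^{(4)}|\le C/\tau$. Estimating $c_j$ directly, and also after four integrations by parts, we get $|c_j|\le C\min(\tau^4,j^{-4})$. The value $A=-1$ occurs only if $\beta_1<0$, and then $|\beta_1|\le|c_1|$. Consequently
$$E(A-1)^2\le4\sum_jj^2|c_j|\le C\tau^4\sum_{j\le1/\tau}j^2+C\sum_{j>1/\tau}j^{-2}\le C\tau.\qquad\square$$

The proofs of Theorems \ref{main} and \ref{max} rest on the next two lemmas. For a bounded differentiable function $f$ on $\R$, put
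$$\Lambda f=Ef(A)-Ef(-A)-2f'(0)\,EA .$$
By (\ref{A}), $\Lambda$ annihilates $x\mapsto e^{itx}$ for $|t|\le\tau$. The first lemma shows that it nearly annihilates functions that are bounded and holomorphic in a wide strip.

\begin{lemma}\label{strip}
Let $f$ be holomorphic in a neighborhood of the strip $|\mathrm{Im}\,z|\le a$, with $|f|\le M$ on the strip. Then $|\Lambda f|\le CMa^{-1}e^{-\tau a/2}$, where $C$ is absolute.
\end{lemma}

\subsection*{Proof of Lemma \ref{strip}}

The Poisson formula for the strip gives, for real $x$,
$$f(x)=\int P_a(x-y)\{f(y+ia)+f(y-ia)\}\,dy,\qquad P_a(x)=\frac1{4a\cosh(\pi x/(2a))},$$
and $\int e^{itx}P_a(x)\,dx=1/(2\cosh(at))$. Applying $\Lambda$ under the integral sign, we obtain $|\Lambda f|\le2M\int|Q|$, where
$$Q(y)=EP_a(A-y)-EP_a(-A-y)-2P_a'(-y)\,EA .$$
The Fourier transform of $Q$ is
$$\widehat Q(t)=\int e^{ity}Q(y)\,dy=\frac{i\,h(t)}{\cosh(at)},\qquad h(t)=E\sin(tA)-t\,EA .$$
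By (\ref{A}), $h$ vanishes on $[-\tau,\tau]$. Also $|h'|\le2E|A|\le C$, and so $|h(t)|\le C|t|$. It follows that
$$a^2|\widehat Q(t)|^2+|\widehat Q'(t)|^2\le C(1+a^2t^2)e^{-2a|t|}I(|t|>\tau)\le Ce^{-a|t|}I(|t|>\tau).$$
The Cauchy--Schwarz inequality and Plancherel's identity now yield
$$\Big(\int|Q|\Big)^2\le\frac\pi a\int(a^2+y^2)Q^2(y)\,dy=\frac1{2a}\int\big(a^2|\widehat Q|^2+|\widehat Q'|^2\big)\le\frac{C}{a^2}\,e^{-\tau a}.\qquad\square$$

The second lemma is a Lindeberg replacement argument. It is the only place where the centering of the data is needed.

\begin{lemma}\label{swap}
Let $x_1,\ldots,x_N$ be centered random vectors in $\R^d$, let $A_1,\ldots,A_N$ be copies of $A$, and let $\xi_1,\ldots,\xi_N$ be fair signs, all independent. Let $F:(\R^d)^N\to\R$ be bounded and $C^1$, with bounded gradient. Suppose that, for a Borel function $\omega$, every function of the form
$$f(r)=F(z_1,\ldots,z_{i-1},rx,z_{i+1},\ldots,z_N)$$
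satisfies $|\Lambda f|\le\omega(x)$. Then
$$\big|EF(A_1x_1,\ldots,A_Nx_N)-EF(\xi_1A_1x_1,\ldots,\xi_NA_Nx_N)\big|\le\frac12\sum_{i=1}^NE\,\omega(x_i).$$
\end{lemma}

\subsection*{Proof of Lemma \ref{swap}}

Insert the signs one at a time. At step $i$, condition on $x_i$ and on the arguments $z_j$, $j\ne i$, and take $x=x_i$ in $f$. The conditional expectation changes by
$$\tfrac12\{Ef(A)-Ef(-A)\}=\tfrac12\Lambda f+f'(0)\,EA .$$
Here $f'(0)=\langle x_i,\nabla_iF(z_1,\ldots,z_{i-1},0,z_{i+1},\ldots,z_N)\rangle$. This gradient is bounded and independent of $x_i$, so $Ef'(0)=0$. Summing over $i$ completes the proof. $\square$

\subsection*{Proof of Theorem \ref{main}}

Condition on the pilot sample, and assume that $G$ is nonsingular. Condition also on the sign vectors $e_i=(1,\ep_{1,i},\ldots,\ep_{B,i})$, $i\le N$. Let $\Gamma$ consist of $B+1$ independent $N(0,G)$ blocks. For a Borel set $H\subset(\R^d)^{B+1}$ put
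$$F(z_1,\ldots,z_N)=P\Big(\Gamma+\sum_{i=1}^Ne_i\otimes z_i\in H\Big).$$
This function is smooth and has a bounded gradient. Let $x_i=X_i-\mu$. After averaging over the $e_i$, the first expectation in Lemma \ref{swap} becomes $P((Y_0,\ldots,Y_B)\in H\mid\mathcal X')$. The vectors $\xi_ie_i$ are independent and uniform on $\{-1,1\}^{B+1}$, so the second becomes $P((Y_{B+1},Y_1,\ldots,Y_B)\in H\mid\mathcal X')$. It therefore suffices to verify the hypothesis of Lemma \ref{swap} with $\omega(x)=C\psi(s)$, where $s=\sqrt{B+1}\,\|x\|_G$. We may assume that $s>0$.

Multiply each block by $G^{-1/2}$. Then $f(r)=P(\Gamma_0+rv\in H')$, where $\Gamma_0$ is standard normal, $H'$ is a Borel set and $|v|=s$. Thus
$$f(z)=E\big[I(\Gamma_0\in H')\exp\{z\langle v,\Gamma_0\rangle-z^2s^2/2\}\big]$$
defines an entire extension of $f$, with $|f(z)|\le\exp\{s^2(\mathrm{Im}\,z)^2/2\}$. By Lemma \ref{strip}, for every $a>0$,
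$$|\Lambda f|\le Ca^{-1}\exp\{a^2s^2/2-\tau a/2\}.$$
If $s\le\tau/2$, take $a=\tau/(2s^2)\ge1/s$, which gives $|\Lambda f|\le C\psi(s)$. If $s>\tau/2$, take $a=1/s$, which gives $|\Lambda f|\le Ce^{1/2}s\le Ce\,\psi(s)$.

Hence the conditional total variation distance given $\mathcal X'$ is at most the minimum in (\ref{bound}). Averaging over $\mathcal X'$ completes the proof. $\square$

\subsection*{Proof of Corollary \ref{rates} and Remark \ref{centered}}

Since $\psi$ is increasing, Theorem \ref{main} gives, for every $\lambda>0$,
\begin{equation}\label{basic}
\Delta_n\le P(G\not\succeq\lambda I)+Cn\,E\psi\big(\sqrt{(B+1)/\lambda}\ |X-\mu|\big).
\end{equation}
Put $\nu=\lfloor m/2\rfloor$ and $D_l=(X_{N+2l}-X_{N+2l-1})/\sqrt2$, $1\le l\le\nu$. These contrasts are orthonormal and orthogonal to the constants. Bessel's inequality therefore gives
\begin{equation}\label{pairs}
G\succeq\sum_{l=1}^\nu D_lD_l^\top .
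\end{equation}
Nonsingular affine maps of the data do not change $\Delta_n$, so in (a)--(c) we take $\mu=0$ and $\Sigma=I$. We may assume that $n$ is large and that $d\le c_0n$ for a small constant $c_0$, since otherwise the bounds are trivial.

For (a) and (b), let $R$ satisfy $d\le R^2\le Cn$ and $E|X|^2I(|X|>R)\le1/4$. Let $\widetilde D_l=D_l$ if both observations in $D_l$ have norm at most $R$, and $\widetilde D_l=0$ otherwise. Then $|\widetilde D_l|^2\le2R^2$, and
$$E|D_l-\widetilde D_l|^2\le E\big[(|X|^2+d)I(|X|>R)\big]\le1/2,$$
whence $E\widetilde D_l\widetilde D_l^\top\succeq I/2$. We use the matrix Chernoff inequality \cite{Tropp}: if a sum of independent nonnegative definite $d\times d$ matrices, each of norm at most $L$, has mean $\succeq tI$, then it is $\succeq tI/2$ with probability at least $1-de^{-t/(8L)}$. Together with (\ref{pairs}), it gives
$$P(G\not\succeq\nu I/4)\le d\,e^{-\nu/(32R^2)}.$$
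Take $\lambda=\nu/4$ in (\ref{basic}), and use $\psi(s)\le s$ on $\{|X|>R\}$. We obtain
\begin{equation}\label{trunc}
\Delta_n\le Cn\big\{e^{-cn/R^2}+E|X|^2I(|X|>R)\big\}.
\end{equation}
Part (a) follows on taking $R^2=Kd$. In case (b), with an independent standard normal vector $g$,
$$Ee^{|X|^2/(4K)}=Ee^{\langle g,X\rangle/\sqrt{2K}}\le Ee^{|g|^2/4}=2^{d/2}.$$
For $R^2=8K(d+\sqrt n)$ we thus have
$$E|X|^2I(|X|>R)\le8K\,2^{d/2}e^{-R^2/(8K)}\le8Ke^{-\sqrt n},$$
and (\ref{trunc}) gives (b).

In case (c), the Paley--Zygmund inequality gives $P(|\langle u,D_1\rangle|>1/2)\ge p_0$ for all unit vectors $u$, where $p_0=p_0(K,q)>0$. Half-spaces have Vapnik--Chervonenkis dimension $d+1$. Hence the largest deviation, over half-spaces, of the empirical law of the $D_l$ from their common law is at most $C\sqrt{d/\nu}+t$ with probability at least $1-e^{-2\nu t^2}$ (cf.\ Chapters 2--4 of \cite{DL}). If $c_0$ is small, this deviation is at most $p_0/4$ with probability at least $1-e^{-cn}$. On that event, for every unit $u$, at least $p_0\nu/2$ of the $D_l$ satisfy $|\langle u,D_l\rangle|>1/2$. Thus $G\succeq(p_0\nu/8)I$. Now use (\ref{basic}), together with
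\begin{equation}\label{power}
\psi(s)\le C_q\tau^{1-q}s^q,\qquad q\ge1,
\end{equation}
and the bound $E|X|^q\le Kd^{q/2}$, which follows from Minkowski's inequality. This proves (c).

In case (d), take $\mu=0$, put $l(t)=EX^2I(|X|\le t)$, and choose $a_m\to\infty$ with $m\,l(a_m)/a_m^2\to1$. By Raikov's theorem and the central limit theorem, $G/a_m^2\to1$ in probability (cf.\ \cite{GGM}). Moreover, by Lemma 1 of \cite{CSW}, $X\in DAN$ implies that, as $t\to\infty$,
$$E|X|I(|X|>t)=o(l(t)/t),\qquad E|X|^3I(|X|\le t)=o(t\,l(t)).$$
Since $\psi(s)\le C\min(s,s^3)$ and $n\le m/\delta$, (\ref{basic}) with $\lambda=a_m^2/2$ gives $\Delta_n\to0$.

For Remark \ref{centered}, condition on the data, the $A_i$ and the signs. This fixes the $w_b$, and $(Y_0,\ldots,Y_B)$ becomes normal, with independent blocks of covariance $G$. The replacement shifts block $b\ge1$ by $-w_b(\bar X_n-\mu)$. On $\{G\succeq cnI\}$, this changes the conditional law in total variation by at most
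$$Cn^{-1/2}\Big(\sum_{b=1}^Bw_b^2\Big)^{1/2}|\bar X_n-\mu| .$$
The expectation of this is at most $C\sqrt{d/n}$, because $Ew_b^2\le Cn$ and $E|\bar X_n-\mu|^2=d/n$. The complementary event was bounded above. $\square$

\subsection*{Proof of Theorem \ref{lower}}

Let $J$ be uniform on $\{1,\ldots,d\}$, and let $U$ be independent of $J$ and uniform on $[0,2]$. Let $X$ have coordinate $J$ equal to $U$, and all other coordinates zero. Then $\mu=(1/d,\ldots,1/d)^\top$, $|X-\mu|^2\le4$, and
$$\Sigma=\frac4{3d}I-\mu\mu^\top\succeq\frac1{3d}I .$$
Hence $|\Sigma^{-1/2}(X-\mu)|^2\le12d$. The coordinates of $Y_b$ are
$$Y_{b,j}=\sum_{i:\,J_i=j}W_{b,i}U_i-\frac{w_b}d .$$
Condition on the weights and the $J_i$, and let $j\ne j'$. If $W_{b,i}\ne0$ for some $i$ with $J_i\in\{j,j'\}$, then $Y_{b,j}-Y_{b,j'}$ has a continuous law. Otherwise both coordinates equal $-w_b/d$. Thus, almost surely, any value that is repeated among the coordinates of $Y_b$ equals $-w_b/d$.

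To prove (a), let $T(y)$ be $-d$ times the smallest repeated coordinate of $y$, and $0$ if there is none. Let $V$ be the number of indices $j$ not taken by any $J_i$. On $\{V\ge2\}$ we have $T(Y_b)=w_b$ a.s., and so
$$\TV(Y_0,Y_1)\ge\TV(T(Y_0),T(Y_1))\ge\TV(w_0,w_1)-2P(V<2).$$
For $d\ge(1+\eta)n/\log n$ we have, uniformly in $d$,
$$EV=d(1-1/d)^n\ge d\,e^{-n/(d-1)}\to\infty.$$
Also $\mathrm{var}(V)\le EV$, since $(1-2/d)^n\le(1-1/d)^{2n}$. By Chebyshev's inequality, $P(V<2)\to0$.

To prove (b), note that when all weights are nonzero, $Y_{b,1}=Y_{b,2}$ holds a.s.\ exactly when no $J_i$ lies in $\{1,2\}$. Hence, for every Borel set $H\subset\R$,
$$P\big(Y_{b,1}=Y_{b,2},\ -d\,Y_{b,1}\in H\big)=(1-2/d)^nP(w_b\in H).$$
It remains to observe that $1-2/d\ge e^{-4/d}$ for $d\ge3$. $\square$

\subsection*{Proof of Theorem \ref{max}}

Condition on the signs and on the contributions $\Gamma_b$ of the pilot sample to the $Y_b$. For a Borel set $H\subset\R^{B+1}$, apply Lemma \ref{swap} to
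$$F(z_1,\ldots,z_N)=P\Big(\Big(\kappa^{-1}\ell_\kappa\Big(\Gamma_b+\sum_{i\le N}\ep_{b,i}z_i\Big)+\gamma_b\Big)_{b=0}^B\in H\Big).$$
This function is $C^1$ with bounded gradient, because $\ell_\kappa$ is smooth and Lipschitz and the Gumbel density has an integrable derivative. The two expectations in Lemma \ref{swap} are identified as in the proof of Theorem \ref{main}. It remains to show that $|\Lambda f|\le C\psi_1(s)$, where $s=\sqrt{B+1}\,\|x\|_\infty/\kappa>0$.

For $S>0$, the variable $\log S+\gamma_b$ has density $Se^{-u}\exp(-Se^{-u})$. Hence, for certain real numbers $y_{b,j}$ and all real $z$,
$$f(z)=\int_H\prod_{b=0}^BS_b(z)e^{-u_b}\exp\{-S_b(z)e^{-u_b}\}\,du,\qquad S_b(z)=\sum_{j=1}^d\sum_{\pm}e^{\pm(y_{b,j}+z\ep_{b,j}')/\kappa},$$
where $\ep_{b,j}'=\ep_{b,i}x_j$ and $i$ is the index being replaced.

Suppose that $z$ is complex and $|\mathrm{Im}\,z|\,\|x\|_\infty/\kappa\le\vartheta<\pi/2$. Every term of $S_b(z)$ then has argument in $[-\vartheta,\vartheta]$. Therefore $\mathrm{Re}\,S_b(z)\ge|S_b(z)|\cos\vartheta>0$, and
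$$\int\big|S_b(z)e^{-u}\exp\{-S_b(z)e^{-u}\}\big|\,du=\frac{|S_b(z)|}{\mathrm{Re}\,S_b(z)}\le\frac1{\cos\vartheta}.$$
By the theorems of Fubini and Morera, the integral defines a holomorphic extension of $f$ to the strip $|\mathrm{Im}\,z|\,\|x\|_\infty/\kappa<\pi/2$. Taking $\vartheta=(B+1)^{-1/2}$, we find that for $|\mathrm{Im}\,z|\le1/s$
$$|f(z)|\le(\cos\vartheta)^{-(B+1)}\le\Big(1-\frac1{2(B+1)}\Big)^{-(B+1)}\le2 .$$
Lemma \ref{strip} with $a=1/s$ gives $|\Lambda f|\le C\psi_1(s)$. For the last assertion of the theorem, $s\le\tau/(2(r+1)\log n)\le1$, and so $\psi_1(s)\le n^{-r-1}$. $\square$

\subsection*{Proof of Corollary \ref{rect}}

We may assume that $\log d\le n^{1/3}$. Choose $\kappa$ as in Theorem \ref{max} with $r=1$, so that $\kappa\le C\log n$. The rank of $L_0$ among $L_0,\ldots,L_B$ is then uniform up to $C/n$ in total variation. It equals the rank of $\|Y_0\|_\infty$ unless, for some $1\le b\le B$,
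\begin{equation}\label{near}
\big|\,\|Y_b\|_\infty-\|Y_0\|_\infty\big|\le t_b:=\kappa\big(\log(2d)+|\gamma_b-\gamma_0|\big).
\end{equation}
Nazarov's inequality (Lemma A.1 of \cite{CCK}) states that the maximum of $p\ge2$ jointly normal variables, with arbitrary means and with variances at least $\sigma^2$, falls in a given interval of length $t$ with probability at most $Ct\sqrt{\log p}/\sigma$.

Condition on everything except $(g_{b,i})_i$. Then $Y_0$ and $t_b$ are fixed, and $Y_b$ is normal with covariance $G$. Applying the inequality to $(Y_b,-Y_b)$, we see that (\ref{near}) has conditional probability at most $Ct_b(\log d/\min_jG_{jj})^{1/2}$. By (\ref{pairs}) and Hoeffding's inequality, $\min_jG_{jj}\ge\nu/2$ except with probability at most $de^{-cn}\le C/n$. Since $Et_b\le C\log n\log d$, the result follows. $\square$

\subsection*{Proof of Theorem \ref{student}}

For (a), note that $w_0-w_b=\sum_{i\le N}(1-\ep_{b,i})A_i$ has mean $N\,EA=n(1+o(1))$ and variance $O(n)$. As $B=o(n)$, Chebyshev's inequality gives
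$$\max_{1\le b\le B}\Big|\frac{w_0-w_b}n-1\Big|\to0\quad\hbox{in probability}.$$
In particular, $P(\Omega_n)\to1$.

Put $\zeta_i=(X_i-\bar X_n)/(S_n\sqrt n)$ on $\{S_n>0\}$, an event whose probability tends to one, and $\zeta_i=0$ otherwise. On this event $\sum\zeta_i=0$ and $\sum\zeta_i^2=1$. On its intersection with $\Omega_n$,
$$U_b:=\frac{\theta_b-\bar X_n}{S_n/\sqrt n}=\frac n{w_0-w_b}\,(V_b+R_0-R_b),$$
where
$$V_b=-\sumn\ep_{b,i}\zeta_i,\qquad R_b=\sumn(W_{b,i}-\ep_{b,i})\zeta_i .$$
The $\zeta_i$ are exchangeable, so $E(\sum v_i\zeta_i)^2\le\sum v_i^2/(n-1)$ for any constants $v_i$. Conditioning on the weights and using (\ref{close}), we get $ER_b^2\to0$ for $b=0,1$. Since $EV_1^2\le1$, it follows that $U_1-V_1\to0$ in probability. The pairs $(U_b,V_b)$ are identically distributed. Hence, for each $\eta>0$, the proportion of indices $b\le B$ with $|U_b-V_b|>\eta$ tends to zero in probability.

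Given the data, the $V_b$ are i.i.d. As $X\in DAN$, we have $\max_i|\zeta_i|\to0$ in probability (cf.\ \cite{GGM}). By Lindeberg's theorem, the conditional distribution function of $V_1$ tends in probability to the standard normal distribution function $\Phi$. Since $B\to\infty$, the same holds for the empirical distribution function of the $V_b$, and therefore for that of the $U_b$. As $\Phi$ is continuous and strictly increasing, the $k$th smallest $U_b$ tends to $z_\alpha$ in probability.

For (b), apply Hoeffding's inequality to the variables $\min(D_l^2,1)$ in (\ref{pairs}). This gives $P(G<cm)\le e^{-cm}$. Take $\lambda=cm$ in (\ref{basic}). The argument $s$ of $\psi$ then satisfies $s/\tau\le Cn^{-1/10}|X-\mu|$. By (\ref{power}), for every $q\ge1$,
$$\Delta_n\le e^{-cm}+C_qn^{1-q/10}E|X-\mu|^q .$$
If $X$ is bounded, the definition of $\psi$ gives instead $\Delta_n\le e^{-cm}+Cn\exp(-cn^{1/5})$. In view of (\ref{cover}), the proof is complete. $\square$

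\end{document}
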